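# THE PRECONDITIONED LANGEVIN PROCESS FOR THE $\Phi^4_3$ FIELD ON THE TORUS IS ASYMPTOTICALLY A TIME CHANGE OF THE ORDINARY ONE

Claude

*Autonomous unpublished manuscript*

> The renormalized $\Phi^4_3$ field on the unit torus, with any fixed mass and coupling constant $\lambda>0$, is approximated on dyadic lattices of mesh $1/N$. Two reversible diffusions are compared: the Langevin process preconditioned by the free covariance, and the ordinary Langevin process of stochastic quantization. We prove that when the first is speeded up by a factor $\kappa\sim\lambda^2\log N/(8\pi^2)$, the difference of the two semigroups tends to zero in $L^2$ operator norm. Thus the spectral gap of the preconditioned process has exact order $1/\log N$. In equilibrium, after the time change, the Fourier coefficients of the two processes have the same limits in law.

*AMS subject classifications.* Primary 60H15; secondary 60G60, 81T08.

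*Key words and phrases.* Stochastic quantization, Fourier acceleration, spectral gap, Dirichlet forms.

**1. Introduction.** Suppose that a random field is obtained from a Gaussian field with covariance $G$ by adding an interaction $\int V(\phi)$ to its energy. Two diffusions are commonly used to sample it:

$$d\tilde x_t=-\big(\tilde x_t+GV'(\tilde x_t)\big)\,dt+\sqrt{2G}\,dB_t,\tag{1}$$

$$dx_t=-\big(G^{-1}x_t+V'(x_t)\big)\,dt+\sqrt2\,dB_t.\tag{2}$$

The second is the equation of Parisi and Wu (1981). The first is designed so that all modes of the Gaussian field relax at the same speed. Amit and Piccioni (1991) showed that for a bounded interaction the finite-dimensional approximations to (1) have a spectral gap independent of the dimension, and they built a multilevel sampler on this fact. Such independence has since become the guiding principle of sampling in function spaces [see Cotter, Roberts, Stuart and White (2013) and Hairer, Stuart and Vollmer (2014)]. In all of this work the target has a density with respect to the Gaussian measure.

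Amit and Piccioni pointed to the similarity between their fields and those of stochastic quantization [see Jona-Lasinio and Mitter (1985)], whose interactions their hypotheses exclude. In lattice field theory (1) is known as Fourier acceleration [see Batrouni et al. (1985)]. Christ and Wickenden (2018) studied it for the four-dimensional quartic model and concluded that it removes critical slowing down in perturbation theory. On the other hand, Grabenstein and Pinn (1993) argued that the quartic interaction obstructs the related multigrid algorithms.

Here we determine what happens to (1) for the $\Phi^4_3$ field on the unit torus. This field is singular with respect to the Gaussian one [see Barashkov and Gubinelli (2021) and Hairer, Kusuoka and Nagoji (2024)]. Let $-\tilde L$ and $-L$ generate (1) and (2) on a dyadic lattice of mesh $1/N$. For every fixed mass and every coupling constant $\lambda>0$ we show that

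$$\big\|e^{-t\kappa\tilde L}-e^{-tL}\big\|\to0,\qquad \kappa\sim\frac{\lambda^2}{8\pi^2}\log N,\tag{3}$$

in the operator norm of $L^2$ of the invariant measure. The dimension-free gap is therefore lost, but only by a logarithm. On its own time scale every fixed mode of the stationary process (1) freezes. On the time scale $\kappa$ the preconditioner disappears, and (1) becomes indistinguishable from (2), although its noise is smoother by a full derivative. The continuum limit of (2) is the subject of Hairer (2014), Hairer and Matetski (2018) and Zhu and Zhu (2018). We know of no earlier limit theorem for (1) in this model.

The mechanism is as follows. Let $J=3\kappa$ be the logarithmic part of the mass counterterm. Under (1) the cubic force on a low mode has variance about $J$ and correlation time about $1/3$. It produces a friction $J/3$, the same for all low modes, which overwhelms the friction $G^{-1}$ present in (1). The static side of this effect is that a normalized Wick cube determines the low modes. Hairer and Peroni used it to prove that the $\Phi^4_3$ measure is singular under smooth shifts [see Abouzaid et al. (2026), Appendix B.1].

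Our proof takes as input classical correlation inequalities and the logarithmic Sobolev inequality and susceptibility bound of Bauerschmidt and Dagallier (2024). It does not use the solution theory of singular equations. The main steps are an operator inequality between $\tilde L$ and $L$ (Section 4), an approximation of the low spectrum of $L$ by cylindrical functions (Section 5) and an explicit divergence-free correction of gradient fields (Section 6). They are combined in Section 7. The volume is fixed throughout, and neither time discretization nor the passage from one lattice to the next is considered.

**2. The lattice fields.** This section fixes notation and collects known results. Let $N$ be a large power of 2 and let $\Lambda=(N^{-1}\mathbb Z/\mathbb Z)^3$. Write $\int f=N^{-3}\sum_xf(x)$, and let $H$ be $\mathbb R^\Lambda$ with scalar product $(f,g)=\int fg$ and norm $|f|$. Gradients $\nabla$, kernels and Brownian motions refer to this scalar product.

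Let $\Delta$ be the nearest neighbour Laplacian and put
$$A=1-\Delta,\qquad G=A^{-1},\qquad P_s=e^{-sA}.$$
Frequencies $k$ lie in $\mathbb Z^3/N\mathbb Z^3$, and $|k|$ is the length of a shortest representative. The symbol $a(k)$ of $A$ satisfies $a(k)-1\asymp|k|^2$. Let $\Pi_r$ be the projection onto frequencies $|k|\le r$, and let $H_r=\Pi_rH$.

We use the standard estimates

$$0<G(x)\le\frac{C}{|x|+N^{-1}},\qquad \sum_l\frac1{a(l)a(k-l)}\le\frac C{1+|k|},\tag{4}$$

and $G(x)\sim(4\pi|x|)^{-1}$ for $N^{-1}\ll|x|\ll1$. The kernel $p_s$ of $P_s$ is nonnegative, has integral at most 1 and satisfies

$$\begin{gathered}|p_s|\le C(s+N^{-2})^{-3/4},\qquad |G^{1/2}p_s|\le C(s+N^{-2})^{-1/4},\\ |Gp_s|\le C,\qquad \int|\partial p_s|\le Cs^{-1/2},\end{gathered}\tag{5}$$

where $\partial$ is a lattice derivative. Also $A^{1/2}P_s$ has norm at most $s^{-1/2}$.

Fix $\lambda>0$ and $m\in\mathbb R$, and set
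$$J=6\lambda^2\int G(x)^3\,dx\sim\frac{3\lambda^2}{8\pi^2}\log N,\qquad \kappa=J/3.$$
The lattice $\Phi^4_3$ measure is $\mu(d\phi)\propto e^{-S(\phi)}d\phi$, where

$$S(\phi)=\tfrac12(\phi,A\phi)+\int V(\phi),\qquad V(r)=\tfrac\lambda4r^4+\tfrac12\big(m+J-3\lambda G(0)\big)r^2.\tag{6}$$

Throughout, $\phi$ has law $\mu$. Constants may depend on $\lambda$, $m$ and other parameters declared fixed, but never on $N$. Limits are taken as $N\to\infty$ unless otherwise stated. For real or $H$-valued random variables, $\|\cdot\|$ is the $L^2$ norm. For $H$-valued $X$ we also put $\|X\|_{\pm1}=\|A^{\pm1/2}X\|$.

For $g\ge0$ on $\Lambda$, let $\mu_g\propto\exp(-\frac12\int g\phi^2)\mu$, with expectation $E_g$, and let $\Sigma_g(x,y)=E_g\phi(x)\phi(y)$. When $g$ is a constant $t$, write $\Sigma_t(x-y)$ and $\chi_t=\int\Sigma_t$. Put $\Sigma=\Sigma_0$.

PROPOSITION 1. (a) *$\Sigma_g$ is nonnegative and decreasing in $g$, and*
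$$0\le\operatorname{cov}_g(\phi(x)^2,\phi(y)^2)\le2\Sigma_g(x,y)^2.$$

(b) *If $\int h=0$, then $E_te^{(h,\phi)}\le\exp\frac12(h,(-\Delta)^{-1}h)$. In particular $\hat\Sigma_t(k)\le1/(a(k)-1)$ for $k\ne0$.*

(c) *For every $y\in H$, the covariance operator of the probability measure proportional to $e^{(y,\phi)}\mu_t$ has norm at most $\chi_t$.*

Part (a) consists of the Griffiths and Lebowitz inequalities [see Glimm and Jaffe (1987), Chapter 4]. Part (b) is due to Fröhlich, Simon and Spencer (1976). Part (c) comes from the inequality of Ding, Song and Sun (2023); see Proposition 2.4 and (2.20)–(2.21) in Bauerschmidt and Dagallier (2024). The next statement is their Theorem 1.1, with the finite-volume susceptibility bound recalled after it, and their Proposition 4.1. The latter builds on Brydges, Fröhlich and Sokal (1983).

PROPOSITION 2. *There are constants $C$, $C_*$, $t_0$ and an integrable function $\vartheta\ge0$ on $[t_0,\infty)$, all independent of $N$, such that $\chi_0\le C$ and*

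$$\operatorname{Ent}_\mu(F^2)\le C_*E|\nabla F|^2,\tag{7}$$

$$|\chi_t-(1+t)^{-1}|\le\vartheta(t),\qquad t\ge t_0.\tag{8}$$

We record some consequences. Since $\chi_t$ decreases, averaging (8) over $[(1-\varepsilon)t,t]$ and over $[t,2t]$ gives

$$\limsup_{t\to\infty}\,\sup_N\,t\chi_t\le1,\qquad \chi_0\ge c>0.\tag{9}$$

Hence $\hat\Sigma_t(k)\le\chi_t\le C/(1+t)$. Together with Proposition 1(b) and (4), this gives

$$\hat\Sigma\le\frac1a+\frac C{a^2},\qquad\hat\Sigma_t\le\frac C{t+a},\qquad 0\le\widehat{\Sigma_t^2}(k)\le\frac C{1+|k|+\sqrt t},\tag{10}$$

where $\Sigma_t^2$ is the pointwise square. Finally, Herbst's argument applied to (7) bounds the Laplace transform of $\int\phi$. With Proposition 1(b) and the Schwarz inequality we obtain, for all $h\in H$ and $q\ge2$,

$$Ee^{(h,\phi)}\le e^{C(h,Gh)},\qquad\|(h,\phi)\|_{L^q}\le C\sqrt q\,|G^{1/2}h|.\tag{11}$$

**3. The Gaussian approximation.** We first show that at high frequencies $\phi$ may be replaced by a Gaussian field. Write
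$$V''(\phi(x))=W+w(x),\qquad w=3\lambda(\phi^2-\Sigma(0)),\qquad W=m+J+3\lambda(\Sigma(0)-G(0)).$$
Thus $Ew=0$ and the Hessian of $S$ is $A+W+w$. Integration by parts gives

$$E(h,\nabla S)(h',\phi)=(h,h'),\qquad E(h,\nabla S)^2=(h,(A+W)h).\tag{12}$$

LEMMA 1. *We have $W=J+O(\sqrt J)$. Moreover $\phi$ can be coupled with a centered Gaussian field $\xi$ of covariance $G$ so that the following holds. Put $\psi=\phi-\xi$. For $\zeta\in\{\psi,GV'(\phi)\}$, $\eta\in\{\phi,\xi\}$ and $h,h'\in H$,*

$$\|(h,\zeta)\|\le C\sqrt J\,|Gh|,\qquad\|(h,\zeta)(h',\eta)\|\le CJ\,|Gh|\,|G^{1/2}h'|.\tag{13}$$

PROOF. By (10), $\Sigma(0)\le G(0)+C$, so $W\le J+C$. By (12) and the Schwarz inequality, $\hat\Sigma\ge(a+J+C)^{-1}$. Summing over $k$ gives $G(0)-\Sigma(0)\le C\sqrt J$, which proves the first assertion.

Since $V'(\phi)=\nabla S-A\phi$, (12) and (10) give
$$E(h,V'(\phi))^2=W|h|^2+(Ah,(\Sigma-G)Ah)\le CJ|h|^2.$$
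This is the first bound in (13) for $\zeta=GV'(\phi)$. Now let $(x_t)_{t\in\mathbb R}$ be the stationary solution of (2), and set
$$\phi=x_0,\qquad\xi=\sqrt2\int_{-\infty}^0P_{-t}\,dB_t,\qquad\psi=-\int_{-\infty}^0P_{-t}V'(x_t)\,dt.$$
Minkowski's inequality gives $\|\hat\psi(k)\|\le C\sqrt J/a(k)$. The covariance of $\psi$ is translation invariant, so the first bound holds for $\psi$ too.

For the second bound put $Y=(h,\zeta)/|Gh|$. Since $|Y|\le|A\zeta|$, (11) gives the crude estimate $\|Y\|_{L^4}\le N^C$. Let $q=4\log N$ and $1/p=1/2-1/q$. Interpolation between $L^2$ and $L^4$, with weight $1/\log N$ on $L^4$, gives $\|Y\|_{L^p}\le C\sqrt J$. Now apply Hölder's inequality and (11), which also holds for $\xi$. □

For the rest of the paper set
$$R=J^2,\qquad\sigma=R^{-2},\qquad w^\xi=3\lambda(\xi^2-G(0)).$$
Note that

$$\sum_k\frac{e^{-\sigma a(k)}}{a(k)(1+|k|)}\le C\log J.\tag{14}$$

LEMMA 2. $\|w-w^\xi\|_{-1}^2\le C\log J$.

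PROOF. As operators $G\Pi_R\le CGP_\sigma$, and $GP_\sigma$ has a nonnegative kernel. Proposition 1(a), (10) and (14) therefore give
$$\|\Pi_Rw\|_{-1}^2\le C\int(GP_\sigma)(x)\,\Sigma(x)^2\,dx\le C\log J.$$
The same bound holds for $w^\xi$.

Up to a constant function, $w-w^\xi$ equals $3\lambda\psi\eta$, with $\eta=\phi+\xi$. For $r\ge R$,
$$\Pi_r(\psi\eta)=\Pi_r\Big[(\Pi_r\psi)(\Pi_{2r}\eta)+\sum_{j\ge1}\big((\Pi_{2^jr}-\Pi_{2^{j-1}r})\psi\big)(\Pi_{2^{j+1}r}\eta)\Big].$$
Apply (13) at each point $x$, using $\sum_{|k|\le r}a^{-1}\le Cr$ and $\sum_{|k|>r}a^{-2}\le C/r$. The first product has norm at most $CJ\sqrt r$. Each of the others has norm at most $CJ$, and at most $C\log N\le C\sqrt r$ of them are nonzero. Hence $\|\Pi_r(\psi\eta)\|\le CJ\sqrt r$. Summing over dyadic shells gives $\|(1-\Pi_R)(\psi\eta)\|_{-1}\le CJR^{-1/2}=C$. □

**4. The finite-dimensional Markov processes.** With $V$ as in (6), the processes (1) and (2) are reversible with respect to $\mu$. The nonnegative self-adjoint operators $\tilde L$ and $L$ on $L^2(\mu)$ have the Dirichlet forms
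$$\tilde{\mathscr E}(F)=\|\nabla F\|_{-1}^2,\qquad\mathscr E(F)=\|\nabla F\|^2.$$
For fixed $N$ these forms have the same domain, and $C_0^\infty(H)$ is a core for both operators. Let $\tilde\gamma$ and $\gamma$ be the spectral gaps. By (7), (9) and the trial function $\int\phi$,
$$c\le\gamma\le1/\chi_0\le C.$$

In this section $\tilde L$ is bounded from below. The Hessian of $S$ at $\phi=0$ has eigenvalues of order $-N$, so a pointwise bound on it is of no use. Instead we control, in mean, the random Schrödinger operator $\frac12A+w$. Let $-\Xi$ be its lowest eigenvalue.

LEMMA 3. *For every fixed $T>0$, $Ee^{T\Xi}\le N^C$.*

PROOF. Let $\omega$ be the random walk on $\Lambda$ with generator $\frac12\Delta$, with law $\mathbf P$ and expectation $\mathbf E$. Let $\ell\ge0$ be its occupation density on $[0,T]$. The Feynman–Kac formula gives
$$Ee^{T\Xi}\le E\operatorname{tr}e^{-T(A/2+w)}\le N^3\,\mathbf E\,Ee^{-(w,\ell)}.$$
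By Proposition 1(a) and (10), for $g\ge0$ and $t\ge1$,
$$\Sigma_g(x,x)\ge\Sigma_{t+g}(x,x)\ge\Sigma_t(0)-\int\Sigma_t^2(x-y)g(y)\,dy,$$
$$\Sigma(0)-\Sigma_t(0)\le\int_0^t\widehat{\Sigma_s^2}(0)\,ds\le C\sqrt t.$$
Therefore, for every $t\ge1$,

$$\begin{aligned}\log Ee^{-(w,\ell)}&=3\lambda\int_0^1\!\!\int\ell(x)\big[\Sigma(0)-\Sigma_{6\lambda\theta\ell}(x,x)\big]\,dx\,d\theta\\&\le C\sqrt t+9\lambda^2\int_0^T\!\!\int_0^T\Sigma_t^2(\omega_s-\omega_{s'})\,ds\,ds'.\end{aligned}\tag{15}$$

We will choose $t$ depending on the path. The double integral is treated by the moment method and the dyadic decomposition used for intersection local times [see Le Gall (1994) and Chen (2010)].

Let $I,I'$ be nonoverlapping intervals of length $\tau\le1$. For $t\ge0$ put $q=\Sigma_t^2$ and $Y=\int_I\int_{I'}q(\omega_s-\omega_{s'})\,ds\,ds'$. Let $d=(a-1)/2$. Expand $q$ in its Fourier series and use the independence and symmetry of the increments. This gives
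$$\mathbf EY^n\le\sum_{k_1,\dots,k_n}\hat q(k_1)\cdots\hat q(k_n)\,\Phi^2,$$
where, with $\pi$ ranging over permutations and $s_0=0$,
$$\begin{aligned}\Phi&=\sum_\pi\int_{0<s_1<\dots<s_n<\tau}\prod_je^{-(s_j-s_{j-1})d(k_{\pi(j)}+\dots+k_{\pi(n)})}\,ds\\&\le e^n\sum_\pi\prod_j\big(n/\tau+d(k_{\pi(j)}+\dots+k_{\pi(n)})\big)^{-1}.\end{aligned}$$
In the last step we inserted the factor $e^{n-ns_n/\tau}\ge1$. Apply the Schwarz inequality to the sum over $\pi$, and then sum over $k_{\pi(1)},k_{\pi(2)},\dots$ in turn. With $z=n/\tau\ge1$ we get
$$\mathbf EY^n\le e^{2n}(n!)^2\Big(\sup_l\sum_k\frac{\hat q(k)}{(z+d(k+l))^2}\Big)^n.$$
We have $\sum_k(z+d(k))^{-2}\le Cz^{-1/2}$. By (10), the supremum is thus at most $C(zt)^{-1/2}$. Splitting the sum at $|k|=\sqrt z$ shows that it is also at most $C/z$. Consequently

$$\mathbf EY^n\le n!\,(C_1\tau)^n\quad(t\ge0),\qquad\mathbf EY^n\le(Cn^{3/2}t^{-1/2})^n\quad(t\ge1),\tag{16}$$

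with $C_1$ independent of $\tau$.

Divide $[0,T]$ into a fixed number of equal intervals, of length $\tau\le1$ with $72\lambda^2C_1\tau\le1$. The double integral in (15) is at most $D'_t+D$. Here $D'_t$ is the contribution of pairs of distinct intervals, and $D$ is the contribution of the diagonal squares with $\Sigma_t$ replaced by the larger function $\Sigma$.

The second bound in (16) and Markov's inequality, with $n$ a small multiple of $t^{2/3}$, give $\mathbf P(D'_t>\sqrt t)\le C\exp(-ct^{2/3})$. Let $t_*$ be the first positive integer with $D'_t\le\sqrt t$. Then every exponential moment of $\sqrt{t_*}$ is bounded uniformly in $N$. Taking $t=t_*$ in (15) gives
$$Ee^{-(w,\ell)}\le\exp(C\sqrt{t_*}+9\lambda^2D).$$
By the Schwarz inequality it remains to show that $\mathbf Ee^{18\lambda^2D}\le N^C$.

The diagonal squares are independent, so consider one of them. Let $2^{j_*}=N^2$. Its contribution is $2\sum_{j=1}^{j_*}D_j+D_*$, where $D_j$ is a sum of $2^{j-1}$ independent variables of type $Y$, one for each pair of sibling dyadic intervals of length $2^{-j}\tau$. The remainder satisfies $D_*\le N^{-2}\Sigma(0)^2\le C$. By (16), each summand $Y$ of $D_j$ satisfies $\mathbf E\exp(36\lambda^22^jY)\le2$. Hölder's inequality with exponents $2^j$ now gives
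$$\mathbf E\exp\Big(36\lambda^2\sum_{j\le j_*}D_j\Big)\le\prod_{j\le j_*}\big(2^{2^{j-1}}\big)^{2^{-j}}=N.\qquad\square$$

For a vector field $X\colon H\to H$ define
$$\mathscr H(X)=E\big[|\nabla X|_{HS}^2+(X,(A+W+w)X)\big],$$
where $|\cdot|_{HS}$ is the Hilbert–Schmidt norm. Its domain consists of the fields for which $X$, $\nabla X$ and the pointwise product $\phi X$ are square integrable. For fixed $N$ the function $V''$ is bounded below, so $\mathscr H$ is closed, with the smooth compactly supported fields as a core. For such fields two integrations by parts give Bochner's identity [see Bakry, Gentil and Ledoux (2014) for the gradient case]:
$$E\big((X,\nabla S)-\operatorname{div}X\big)^2=E\big[\operatorname{tr}((\nabla X)^2)+(X,(A+W+w)X)\big].$$
It follows that

$$\mathscr H\ge0,\qquad\mathscr H(\nabla u)=\|Lu\|^2\quad\text{for }u\in D(L).\tag{17}$$

THEOREM 1. *For fixed $\lambda>0$ and $m\in\mathbb R$ there is a constant $C_0$ such that, for all large dyadic $N$ and all $X$ in the domain of $\mathscr H$,*

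$$\|X\|_1^2\le2\mathscr H(X)+C_0J\|X\|^2.\tag{18}$$

*Consequently, in the sense of forms,*

$$\tilde L\ge L(2L+C_0J)^{-1}.\tag{19}$$

*In particular $\tilde\gamma\ge c/\log N$.*

PROOF. Apply the entropy inequality, then (7) to the function $|X|$ and Lemma 3 with $T=C_*$:
$$E\,\Xi|X|^2\le C_*^{-1}\big(\operatorname{Ent}|X|^2+\|X\|^2\log Ee^{C_*\Xi}\big)\le E|\nabla X|_{HS}^2+CJ\|X\|^2.$$
Since $A+W+w\ge\frac12A-\Xi$ for large $N$, (18) follows.

Given $F$ in the form domain, let $u=(2L+C_0J)^{-1}F$, and write $\langle\cdot,\cdot\rangle$ for the scalar product of $L^2(\mu)$. By (17) and (18), $\|\nabla u\|_1^2\le\langle F,Lu\rangle$. Hence
$$\langle F,Lu\rangle=E(\nabla F,\nabla u)\le\tilde{\mathscr E}(F)^{1/2}\langle F,Lu\rangle^{1/2},$$
which is (19). □

**5. The cylindrical approximations.** Let $\mathscr B_b$ be the unit ball of the spectral subspace of $L$ corresponding to $[0,b]$. Let $\mathscr C_M$ be the set of smooth functions $v$ of $\Pi_M\phi$ for which $|v|$, $|\nabla v|$ and $|\nabla^2v|_{HS}$ are at most $M$.

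LEMMA 4. *For every $b,\varepsilon>0$ there is an $M$, independent of $N$, such that each $u\in\mathscr B_b$ admits $v\in\mathscr C_M$ with*
$$\|u-v\|^2+\mathscr E(u-v)\le\varepsilon^2.$$

PROOF. We estimate $u$ from a noisy observation of the field. Let $y_t=t\phi+B_t$, where $B$ is an independent Brownian motion in $H$. Given the observations up to time $t$, the law of $\phi$ is proportional to $e^{(y_t,\phi)}\mu_t$. Define
$$u_t(y)=E(u\mid y_t=y),\qquad\mathscr V(t)=E\operatorname{var}(u\mid y_t),\qquad\mathscr Tf(\phi)=E(f(y_t)\mid\phi).$$
Gaussian integration by parts gives $\nabla\mathscr Tf=E(f(y_t)B_t\mid\phi)$. Therefore

$$\|\mathscr Tf\|^2+\mathscr E(\mathscr Tf)\le(1+t)Ef(y_t)^2.\tag{20}$$

We first compare $u$ with $\mathscr Tu_t$, using the conservation of variance along stochastic localization [see Chen and Eldan (2022)]. Suppose for the moment that $u\in C_0^\infty$. We have $\nabla u_t=\operatorname{cov}(u,\phi\mid y_t)$, so Proposition 1(c) gives $E|\nabla u_t(y_t)|^2\le\chi_t\mathscr V(t)$. The filtering equation and (8) yield
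$$\mathscr V'(t)=-E|\nabla u_t(y_t)|^2\ge-(t^{-1}+\vartheta(t))\mathscr V(t),\qquad t\ge t_0.$$
For fixed $N$ the Hessian of $S$ is bounded below, so the Brascamp–Lieb inequality gives $\limsup_{t\to\infty}t\mathscr V(t)\le\mathscr E(u)$. Hence $t\mathscr V(t)\le\mathscr E(u)\exp\int_t^\infty\vartheta$. Since $\nabla\mathscr Tu_t=t\mathscr T\nabla u_t$, it follows from (9) that
$$\|u-\mathscr Tu_t\|^2\le\mathscr V(t)\le C\mathscr E(u)/t,\qquad\mathscr E(\mathscr Tu_t)\le t^2\chi_t\mathscr V(t)\le(1+\delta_t)\mathscr E(u),$$
where $\delta_t\to0$ as $t\to\infty$, uniformly in $N$. By (20) these bounds extend to the form domain. For $u\in\mathscr B_b$,
$$\mathscr E(u-\mathscr Tu_t)=\mathscr E(\mathscr Tu_t)-\mathscr E(u)+2\langle Lu,u-\mathscr Tu_t\rangle\le b\delta_t+Cb^{3/2}t^{-1/2}.$$
Fix $t$ so large that $\mathscr Tu_t$ is within $\varepsilon/2$ of $u$ in the norm of the lemma.

By (7) the semigroup $e^{-sL}$ is hypercontractive uniformly in $N$, so $\mathscr B_b$ is uniformly bounded in $L^4$. Truncation of $u$ at a large fixed level therefore changes $u_t(y_t)$ arbitrarily little in $L^2$. If $f$ is a bounded function of $\Pi_ry$, then $\mathscr Tf$ is a finite-dimensional Gaussian convolution and belongs to some $\mathscr C_M$, with $M$ depending only on $t$, $r$ and $\sup|f|$. By (20), it thus suffices to prove that

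$$\lim_{r\to\infty}\,\sup_N\,\sup_{|u|\le1}E\big|E(u\mid y_t)-E(u\mid\Pi_ry_t)\big|=0.\tag{21}$$

Let $\nu$ be the law of $B_t$ and put $q_u(y)=E[u\exp((y,\phi)-t|\phi|^2/2)]$. Let $q_u^r$ be the conditional expectation of $q_u$ under $\nu$ given $\Pi_ry$. The two conditional expectations in (21) are $q_u/q_1$ and $q_u^r/q_1^r$. So the expectation in (21) is at most
$$\int|q_u-q_u^r|\,d\nu+\int|q_1-q_1^r|\,d\nu.$$
By (10), $E|G^{1/2}\phi|^2\le C$. Setting $u$ equal to zero outside $\{|G^{1/2}\phi|\le r_0\}$ therefore changes $\int|q_u-q^r_u|\,d\nu$ by at most $C/r_0^2$. After this is done, let $\phi'$ be an independent copy of $\phi$. Then
$$\begin{aligned}\int(q_u-q_u^r)^2d\nu&=E\big[u(\phi)u(\phi')\big(e^{t(\phi,\phi')}-e^{t(\phi,\Pi_r\phi')}\big)\big]\\&\le2t\,e^{Ct^2r_0^2}\Big(\sum_{|k|>r}\hat\Sigma(k)^2\Big)^{1/2}\le Ct\,e^{Ct^2r_0^2}r^{-1/2}.\end{aligned}$$
Here we used $|e^x-e^{x'}|\le|x-x'|(e^x+e^{x'})$, the Schwarz inequality and (11) conditionally on $\phi'$. The same argument applies to $u=1$. Letting $r\to\infty$ and then $r_0\to\infty$ proves (21). □

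**6. The correctors.** Lemma 4 approximates $\nabla u$ in $\|\cdot\|$. The comparison with $\tilde L$ requires the norm $\|\cdot\|_1$, in which a small high-frequency part of $\nabla u$ is dominant. We now construct this part. The construction is a static counterpart of the paracontrolled ansatz of Gubinelli, Imkeller and Perkowski (2015).

Fix $M$, on which constants may now depend. For $h\in H_M$ define
$$\rho_s=(P_s\phi)^2-E(P_s\xi)^2,\qquad\Gamma_h=-3\lambda\int_0^\sigma P_s(h\rho_s)\,ds,$$
$$K_hf=2\lambda\int_0^\sigma P_s\big(h\,(P_s\phi)(P_sf)\big)\,ds.$$
The operator $K_h$ is symmetric and linear in $\phi$, and $\nabla\Gamma_h=-3K_h$.

By (5) and (11), $\|\rho_s(x)\|_{L^4}\le C(s+N^{-2})^{-1/2}$. For $|h|\le1$ it follows that $\|\Gamma_h(x)\|_{L^4}\le C/R$ and $\|\partial\Gamma_h(x)\|_{L^4}\le CJ$. The discrete Leibniz rule then gives, for $|h|,|h'|\le1$,

$$\|\Gamma_h\|\le C/R,\qquad\|\Gamma_h\Gamma_{h'}\|_1\le CJ/R.\tag{22}$$

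LEMMA 5. *The relations*

$$\begin{gathered}(wh,G(wh))\approx3J|h|^2,\qquad(wh,\Gamma_h)\approx-J|h|^2,\\(\Gamma_h,A\Gamma_h)+|\nabla\Gamma_h|_{HS}^2\approx J|h|^2\end{gathered}\tag{23}$$

*hold in the following sense: the supremum of the absolute error over the unit ball of $H_M$ has expectation $o(J)$.*

PROOF. All terms are quadratic forms on a space of fixed dimension. By polarization it suffices to treat one fixed trigonometric polynomial $h$.

First replace $\phi$ by $\xi$ in $\Gamma_h$ and $K_h$, and replace $w$ by $w^\xi$. Put
$$a_i=a(k_i),\qquad\alpha=a_1+a_2+a_3,\qquad\beta=(1-e^{-\sigma\alpha})/\alpha.$$
The Fourier coefficient of $w^\xi h$ at $k_3$ is
$$3\lambda\sum_{k_1,k_2}\hat h(k_3-k_1-k_2)\,{:}\hat\xi(k_1)\hat\xi(k_2){:}\,,$$
where the colons denote subtraction of the mean. The coefficient of $\Gamma_h$ has the additional factor $-\beta$ inside the sum. Write
$$I[f]=18\lambda^2\sum_{k_1,k_2,k_3}\frac{|\hat h(k_1+k_2+k_3)|^2}{a_1a_2a_3}\,f.$$
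By Wick's formula and symmetrization, the means of the three expressions in (23) are
$$I[1],\qquad-I[a_3\beta]=-\tfrac13I[\alpha\beta],\qquad I[(a_3^2+2a_2a_3)\beta^2]=\tfrac13I[\alpha^2\beta^2].$$
By (4),
$$I[1]=18\lambda^2\iint h(x)h(y)G(x-y)^3\,dx\,dy=3J|h|^2+O(1).$$
By (4) and (14), $I[e^{-\sigma\alpha}]=O(\log J)$. The means are therefore as claimed.

Next we bound the variances. Let $\bar h$ have Fourier coefficients $|\hat h|$. Since $\beta\le1/a_3$, the coefficients of both $A^{1/2}\Gamma_h$ and $G^{1/2}(w^\xi h)$ are dominated in modulus by those of $G^{1/2}(w^\xi\bar h)$. All contractions $E\hat\xi(k)\hat\xi(k')$ are nonnegative. Hence, diagram by diagram, the variance of each of the three scalar products in (23) is at most that of $(w^\xi\bar h,G(w^\xi\bar h))$.

In position space this last variance is bounded by a constant times a finite sum of integrals of $\prod G(x_i-x_j)$, the product being over the edges of a connected loopless 3-regular multigraph on four vertices. Such a graph is either the complete graph or a square with two opposite sides doubled. Each is the union of two edge-disjoint spanning trees. By the Schwarz inequality its integral is at most $(\int G(x)^2dx)^3\le C$.

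For the remaining term, $\beta\le\min(\sigma,1/a_2)$ gives the deterministic bound

$$|K_h(\phi)|_{HS}^2\le C|\phi|^2\sum_k\min(\sigma,1/a(k))^2\le C|\phi|^2/R.\tag{24}$$

Thus $|K_h(\xi)|^2_{HS}$ is the quadratic form of a uniformly bounded operator, and its variance is at most $C\sum_ka(k)^{-2}\le C$. This proves (23) for the Gaussian field. It also shows that the Gaussian versions of $G^{1/2}(wh)$, $A^{1/2}\Gamma_h$ and $K_h$ have $L^2$ norms $O(\sqrt J)$.

It remains to check that these three objects change by $o(\sqrt J)$ in $L^2$ when we return to $\phi$. For the first this is Lemma 2, since multiplication by $h$ is bounded in $\|\cdot\|_{-1}$. For the second, (5) and (13) applied to $(P_s\psi)(P_s(\phi+\xi))$ give
$$\|\Gamma_h(\phi)-\Gamma_h(\xi)\|_1\le CJ\int_0^\sigma s^{-3/4}ds\le C.$$
For the third, (24) and (13) give $E|K_h(\psi)|_{HS}^2\le CJ/R$. □

Let $v\in\mathscr C_M$ and $Z=\nabla v$. Write $Z=\sum U_ih_i$ in an orthonormal basis of $H_M$, and set $\Gamma_Z=\sum U_i\Gamma_{h_i}$. Put $G_*=G(1-\Pi_R)$. The next lemma says that, when tested against gradients, $\Gamma_Z$ can be exchanged for $-\frac13G_*(wZ)$. This is the source of the constant in $\kappa=J/3$.

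LEMMA 6. *Uniformly in $v\in\mathscr C_M$:*

(a) $\mathscr H(Z+\Gamma_Z)=o(J)$.

(b) *For every $F$ in the form domain,*
$$\big|E\big(\nabla F,\Gamma_Z+\tfrac13G_*(wZ)\big)\big|\le C\tilde{\mathscr E}(F)^{1/2}.$$

PROOF. (a) Put $X=Z+\Gamma_Z$. By (22), $\nabla X-\sum U_i\nabla\Gamma_{h_i}$ is bounded in $L^2$, and so is $A^{1/2}Z$. Since $Z$ is bounded, Lemma 5 may be used with $h=Z(\phi)$. Together with Lemma 1 and (22), it gives
$$E|\nabla X|_{HS}^2+\|X\|_1^2=J\|Z\|^2+o(J),\qquad W\|X\|^2=J\|Z\|^2+o(J),$$
$$2E(wZ,\Gamma_Z)=-2J\|Z\|^2+o(J).$$
The leading terms cancel. The two remaining terms of $\mathscr H(X)$ satisfy
$$|E(Z,wZ)|\le\|Z\|_1\|wZ\|_{-1}=O(\sqrt J),$$
$$|E(\Gamma_Z,w\Gamma_Z)|\le C\|w\|_{-1}\max_{i,j}\|\Gamma_{h_i}\Gamma_{h_j}\|_1=O(J^{3/2}/R).$$

(b) It suffices to take $F\in C_0^\infty$ and to treat one term $Uh$ of $Z$. Drop the index $h$ and define the antisymmetric operator
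$$\Omega=G_*K-KG_*.$$
In orthonormal coordinates of $H$ we have $\sum_{i,j}U\Omega_{ij}\nabla_i\nabla_jF=0$. Integration by parts in the $j$th coordinate gives

$$E\big(\nabla F,\;U\,{:}\Omega A\phi{:}+U\Omega V'(\phi)-\Omega\nabla U\big)=0.\tag{25}$$

Here ${:}Q{:}$ means $Q(\phi)-EQ(\xi)$ for a quadratic expression $Q$. We used the fact that $\Omega$ is linear in $\phi$, so that its divergence is the constant vector $E\,\Omega(\xi)A\xi$.

Now $\Omega A\phi=G_*KA\phi-K\phi+K\Pi_R\phi$, and ${:}K\phi{:}=-\frac23\Gamma$. Integration by parts in $s$ gives
$${:}KA\phi{:}=-\lambda\int_0^\sigma P_s\Big(h\frac{d\rho_s}{ds}\Big)ds=\lambda h\rho_0-\lambda P_\sigma(h\rho_\sigma)+\tfrac13A\Gamma.$$
The function $3\lambda\rho_0-w$ is constant, and $G_*h=0$ once $R\ge M$. Therefore

$${:}\Omega A\phi{:}=\Gamma+\tfrac13G_*(wh)-\tfrac13\Pi_R\Gamma-\lambda G_*P_\sigma(h\rho_\sigma)+{:}K\Pi_R\phi{:}\,.\tag{26}$$

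By (25) it is enough to show that the last three terms of (26), together with $\Omega V'(\phi)$ and $\Omega\nabla U$, are bounded in $\|\cdot\|_1$.

Note that $\|G_*f\|_1\le C\|f\|/R$. Thus $\|G_*P_\sigma(h\rho_\sigma)\|_1\le C\sigma^{-1/2}/R=C$. By (22), $\|\Pi_R\Gamma\|_1\le C$.

For a random $f\in H$ put $n_s(f)=\sup_x\|P_s\phi(x)\,P_sf(x)\|$. Then
$$\|Kf\|_1\le C\int_0^\sigma s^{-1/2}n_s(f)\,ds,\qquad\|G_*Kf\|_1\le\frac CR\int_0^\sigma n_s(f)\,ds.$$
From (5), (11) and (13),
$$n_s(\Pi_R\phi)\le CR^{1/2}s^{-1/4},\qquad n_s(G_*V'(\phi))\le CJs^{-1/4},$$
$$n_s(V'(\phi))\le CJ(s+N^{-2})^{-1},\qquad n_s(\nabla U)\le Cs^{-1/4}.$$
Since $\sigma^{1/4}=R^{-1/2}=1/J$, the first line bounds $K\Pi_R\phi$ and $KG_*V'(\phi)$. The same estimate with $\xi$ in place of $\phi$ bounds the mean subtracted in ${:}K\Pi_R\phi{:}$. Since $J\log N\le CR$, the second line bounds $G_*KV'(\phi)$ and $G_*K\nabla U$. Finally $G_*\nabla U=0$. □

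**7. The time-changed Markov process.** We come to the main result, Theorem 2. The following lemma gives the two inequalities familiar from the convergence of forms in Mosco (1994), with the uniformity needed for convergence in norm.

LEMMA 7. *Fix $b>0$. Uniformly in $u\in\mathscr B_b$:*

(a) *There is an $F$ with $\|F-u\|=o(1)$ and $\kappa\tilde{\mathscr E}(F)\le\mathscr E(u)+o(1)$.*

(b) *For every $F$ in the form domain, with $o(1)$ independent of $F$,*
$$|E(\nabla F,\nabla u)|\le\big(\kappa\tilde{\mathscr E}(F)\big)^{1/2}\big(\mathscr E(u)^{1/2}+o(1)\big).$$

PROOF. Fix $\varepsilon>0$, take $v\in\mathscr C_M$ from Lemma 4 and put $Z=\nabla v$. It suffices to prove both statements with errors $O(\varepsilon)+o(1)$, where the constant in $O(\varepsilon)$ does not depend on $M$.

(a) Define
$$F(\phi)=v(\phi-W^{-1}\nabla S(\phi)),\qquad Z'(\phi)=Z(\phi-W^{-1}\nabla S(\phi)).$$
By (12), $\|W^{-1}\Pi_M\nabla S\|=O(J^{-1/2})$. Hence $\|F-v\|$ and $\|Z'-Z\|$ tend to zero. The chain rule gives
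$$\nabla F=-W^{-1}(A+w)Z'.$$
Here $\|AZ'\|_{-1}=O(1)$, while $\|wZ'\|_{-1}^2=3J\|Z\|^2+o(J)$ by Lemma 5. Since $W\sim J$ and $\kappa=J/3$, we obtain $\kappa\tilde{\mathscr E}(F)=\mathscr E(v)+o(1)$.

(b) Put $X=Z+\Gamma_Z$. By (22), $\|\nabla u-X\|\le\varepsilon+o(1)$. By (17) and Lemma 6(a),
$$\mathscr H(\nabla u-X)\le2\|Lu\|^2+2\mathscr H(X)=o(J).$$
Therefore (18) gives $\|\nabla u-X\|_1^2\le(C_0\varepsilon^2+o(1))J$. Now write
$$\nabla u=(\nabla u-X)+Z+\big(\Gamma_Z+\tfrac13G_*(wZ)\big)-\tfrac13G_*(wZ).$$
Since $\|Z\|_1=O(1)$, Lemma 6(b) yields
$$|E(\nabla F,\nabla u)|\le\tilde{\mathscr E}(F)^{1/2}\big(\|\nabla u-X\|_1+O(1)+\tfrac13\|wZ\|_{-1}\big).$$
By Lemma 5, $\frac13\|wZ\|_{-1}=\sqrt\kappa\,(\|Z\|+o(1))$, and $\|Z\|\le\mathscr E(u)^{1/2}+\varepsilon$. □

For fixed $M$ and large $N$ we identify $H_M$ with the space of real trigonometric polynomials with frequencies $|k|\le M$.

THEOREM 2. *Fix $\lambda>0$ and $m\in\mathbb R$. Let $\mu$ be the lattice measure on the unit torus defined by (6), and let*
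$$\kappa=2\lambda^2\int G(x)^3dx\sim\frac{\lambda^2}{8\pi^2}\log N.$$
*As $N\to\infty$ through powers of 2:*

(a) *In the operator norm of $L^2(\mu)$, $(1+\kappa\tilde L)^{-1}-(1+L)^{-1}\to0$, and $e^{-t\kappa\tilde L}-e^{-tL}\to0$ for every $t>0$.*

(b) *The gap $\gamma$ stays between two positive constants, and*
$$\tilde\gamma=(1+o(1))\,\frac{8\pi^2\gamma}{\lambda^2\log N}.$$

(c) *Let $\tilde x$ and $x$ be the stationary solutions of (1) and (2). For every $M$ and $T$, the laws of $(\Pi_M\tilde x_{\kappa t})_{t\le T}$ and $(\Pi_Mx_t)_{t\le T}$ are tight in $C([0,T];H_M)$, and their Prokhorov distance tends to zero.*

PROOF. (a) Let $\|f\|\le1$. We use the formula
$$\langle f,(1+L)^{-1}f\rangle=\sup_u\big\{2\langle f,u\rangle-\|u\|^2-\mathscr E(u)\big\}$$
and its analogue for $\kappa\tilde L$. Fix $b$ and let $Q_b=1_{[0,b]}(L)$.

The function $u=Q_b(1+L)^{-1}f$ belongs to $\mathscr B_b$ and attains the supremum up to $1/b$. Using the function of Lemma 7(a) as a trial function, we get
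$$\langle f,(1+\kappa\tilde L)^{-1}f\rangle\ge\langle f,(1+L)^{-1}f\rangle-1/b-o(1).$$

Conversely, let $F=(1+\kappa\tilde L)^{-1}f$ and $u=Q_bF$. Then $\|F\|\le1$, $\kappa\tilde{\mathscr E}(F)\le1$ and $u\in\mathscr B_b$. By (19),
$$\|F-u\|^2\le\frac{2b+C_0J}{b}\,\tilde{\mathscr E}(F)\le\frac2\kappa+\frac{3C_0}b.$$
Since $\mathscr E(u)=E(\nabla F,\nabla u)$, Lemma 7(b) gives $\mathscr E(u)\le\kappa\tilde{\mathscr E}(F)+o(1)$. Hence
$$\begin{aligned}\langle f,(1+\kappa\tilde L)^{-1}f\rangle&=2\langle f,F\rangle-\|F\|^2-\kappa\tilde{\mathscr E}(F)\\&\le2\langle f,u\rangle-\|u\|^2-\mathscr E(u)+2\|F-u\|+o(1)\\&\le\langle f,(1+L)^{-1}f\rangle+Cb^{-1/2}+o(1).\end{aligned}$$
The errors are uniform in $f$, and both resolvents are self-adjoint. Letting $N\to\infty$ and then $b\to\infty$ proves the first assertion. The second follows by approximating $r\mapsto e^{-t(1/r-1)}$ uniformly on $[0,1]$ by polynomials.

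(b) The bounds on $\gamma$ were noted in Section 4. On functions of mean zero the two resolvents have norms $(1+\kappa\tilde\gamma)^{-1}$ and $(1+\gamma)^{-1}$. Hence $\kappa\tilde\gamma/\gamma\to1$.

(c) By (a) and the Markov property, for fixed times $t_i$ and uniformly bounded functions $f_i$,
$$E\prod_if_i(\tilde x_{\kappa t_i})-E\prod_if_i(x_{t_i})\to0.$$
It remains to prove tightness of $(h,x_t)$ and $(h,\tilde x_{\kappa t})$ for fixed $h\in H_M$. The initial values are tight by (11).

We use the Lyons–Zheng decomposition [see Fukushima, Oshima and Takeda (2011), Section 5.7]. It expresses the increments of a function of a stationary reversible diffusion as half the sum of the increments of two martingales: the Itô martingale of that function, and its counterpart for the reversed process. For $(h,x_t)$ both are Brownian motions of variance $2|h|^2t$, which gives tightness.

For the other process write $(h,\phi)=\Psi+\Theta$, where $\Theta=W^{-1}(h,\nabla S)$. Then $\nabla\Psi=-W^{-1}(A+w)h$, and Lemma 5 gives

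$$\kappa|G^{1/2}\nabla\Psi|^2\to|h|^2\quad\text{in }L^1(\mu).\tag{27}$$

By stationarity, the brackets of both martingales associated with $\Psi(\tilde x_{\kappa t})$ converge in probability to $2|h|^2t$. The martingales therefore converge in law to Brownian motions, and $\Psi(\tilde x_{\kappa t})$ is tight.

Finally we show that $\sup_{t\le T}|\Theta(\tilde x_{\kappa t})|\to0$ in probability. Integration by parts gives
$$E(h,\nabla S)^4=3E\big[(h,\nabla S)^2(h,(A+W+w)h)\big].$$
By the Schwarz inequality,
$$E(h,\nabla S)^4\le9E(h,(A+W+w)h)^2\le CJ^2.$$
Thus $\mu(|\Theta|>\varepsilon)=O(J^{-2})$ for fixed $\varepsilon>0$. Let $f$ be a fixed smooth function of $\Theta$, with values in $[0,1]$, which vanishes for $|\Theta|\le\varepsilon$ and equals 1 for $|\Theta|\ge2\varepsilon$. Since $\nabla\Theta=h-\nabla\Psi$, (27) gives
$$\|f\|^2+\kappa\tilde{\mathscr E}(f)\le CE\big[1_{|\Theta|>\varepsilon}\big(\kappa+\kappa|G^{1/2}\nabla\Psi|^2\big)\big]\to0.$$
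The maximal inequality of Kipnis and Varadhan (1986) for stationary reversible processes states that
$$P\Big(\sup_{t\le T}|f(\tilde x_{\kappa t})|\ge1\Big)\le C\big(\|f\|^2+T\kappa\tilde{\mathscr E}(f)\big)^{1/2}.$$
This completes the proof. □

REMARK. Since $\kappa\to\infty$, the tightness in (c) shows that $\sup_{t\le T}|\Pi_M(\tilde x_t-\tilde x_0)|\to0$ in probability. Without the time change, then, the only limits of the stationary processes (1) are constant in time. This cannot be repaired by a bounded modification of the preconditioner as far as the gap is concerned: if $G$ is replaced in $\tilde{\mathscr E}$ by any operator between $cG$ and $CG$, even one depending on the field, comparison of forms and (b) show that the gap is still of order $1/\log N$.

REMARK. Hairer and Matetski (2018) proved that the lattice equation (2), with convergent initial data, converges to the dynamical $\Phi^4_3$ model of Hairer (2014), and they treated stationary data at small coupling. By (c), whenever the stationary solutions of (2) converge to that model in the sense of their Fourier coefficients, the time-changed solutions of (1) do so as well.
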